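# The Limits of Degree-Based Estimation in Concave Preferential Attachment Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a ratio $f(\ell)/f(1)$ of values of the attachment function of a preferential attachment tree with $n$ nodes, when $f$ is nondecreasing and concave with $f(2)\le\theta f(1)$. For $\theta>2$ we prove that no estimator that uses only the degree sequence converges uniformly faster than $n^{-1/\theta}$, and that every such estimator fails to be $\sqrt n$-consistent at some fixed function in the class. The empirical estimator of Gao, van der Vaart, Castro and van der Hofstad attains the rate $n^{-1/\theta}$. In contrast, counts of small pendant subtrees estimate $f(2)/f(1)$ at the rate $n^{-1/2}$, uniformly over the class.

## 1. Introduction

Preferential attachment (PA) models explain heavy-tailed degrees through the way a network grows (Barabási and Albert, 1999). The growth is often unrecorded, and the model is then usually fitted to the degrees of the final network. This paper asks how much is lost by looking only at those degrees.

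The PA tree starts from two nodes joined by an edge. Each further node is joined to one existing node, and a node of degree $k$ is chosen with probability proportional to $f(k)$. Write $N_k(n)$ and $N_{>k}(n)$ for the numbers of nodes of degree $k$ and of degree above $k$ in the tree with $n$ nodes. Suppose that the range of

$$\rho_f(\lambda)=\sum_{l\ge1}\prod_{k=1}^l\frac{f(k)}{\lambda+f(k)}$$

contains a neighbourhood of 1, and let the Malthusian parameter $\lambda$ solve $\rho_f(\lambda)=1$. Building on Rudas, Tóth and Valkó (2007), Gao, van der Vaart, Castro and van der Hofstad (2017) proved that the *empirical estimator*

$$\hat r_k(n)=N_{>k}(n)/N_k(n)$$

converges almost surely to $r_k=f(k)/\lambda$. On the basis of simulations they conjectured asymptotic normality at the rate $\sqrt n$.

For affine $f$ the degree counts are asymptotically normal (Móri, 2002), and the affine parameter can be estimated from them at the rate $\sqrt n$ (Gao and van der Vaart, 2017). Gao and van der Vaart (2021) treat general parametric families and leave the conjecture open. Banerjee, Bhamidi and Carmichael (2018) obtain a non-explicit polynomial rate for the degree proportions under a second moment condition. Pham, Sheridan and Shimodaira (2021) correct a bias of the empirical estimator at large degrees. Lower bounds for unlabelled PA graphs are known for late change points (Kaddouri, Naulet and Gassiat, 2024; Du, Gong and Xu, 2025). We know of no earlier lower bound above $n^{-1/2}$ for estimating $f$ at fixed degrees from the degree sequence.

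Our main contribution is such a bound. Take an affine function whose power-law exponent $\tau$ lies in $(2,3)$, and allow concave perturbations of arbitrarily small relative size. Then no function of the degree sequence estimates $f(2)/f(1)$ uniformly faster than $n^{-(\tau-2)/(\tau-1)}$. For $\tau=5/2$ this is $n^{-1/3}$. We also prove that no function of the degree sequence is $\sqrt n$-consistent at every concave $f$. So the conjecture fails in general, and no correction computed from the degrees can restore it. Two shorter upper bounds show that the minimax bound is sharp, and that the loss comes from discarding the shape of the tree.

The main tool is a transport of histories. We move the times at which nodes pass from degree $k$ to $k+1$, by a different time change for each $k$. This preserves the final degree sequence exactly, and turns a typical history for one attachment function into a typical history for another. The surrounding devices are classical: the continuous-time embedding used by Rudas, Tóth and Valkó, testing between two mixtures (see Tsybakov, 2009), Doeblin's coupling for a mean semigroup (see Bansaye, Cloez and Gabriel, 2020), and Baire's theorem.

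Section 2 gives the intuition and states the results. Section 3 collects tools from branching processes. The lower bounds are proved in Section 4. Section 5 proves the upper bounds and ends with open problems.

## 2. Degree-Based Estimators and Main Results

For $\theta>1$, let $\mathcal F_\theta$ be the set of nondecreasing concave functions $f:\mathbb N_+\to(0,\infty)$ with $f(2)\le\theta f(1)$. If such a function has limiting slope $s$, then $\rho_f$ is finite on $(s,\infty)$ and $\rho_f(\lambda)\ge f(1)/(\lambda-s)$. The consistency theorem of Gao et al. therefore covers the whole class.

Since $f$ is identified only up to scale, we fix $\ell\ge2$ and estimate

$$\vartheta(f)=f(\ell)/f(1)=r_\ell/r_1.$$

An estimator $\hat\vartheta_n$ is *degree-based* if it is a function of the entire sequence $(N_k(n))_{k\ge1}$.

The intuition is as follows. For the affine function

$$f_\theta(k)=1+(\theta-1)(k-1),$$

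the largest hub has degree of order $n^{1-1/\theta}$. Change $f$ at degrees that only this hub reaches, so that the hub first falls behind and then catches up. Its final degree is the same, but its recent children are younger and have fewer children of their own. The proportions of small degrees move by order $n^{-1/\theta}$. A change of the same order in $f(1),f(2),\dots$ moves them back. The difficulty is to show that nothing else in the degree sequence reveals the two changes.

**Theorem 1.** *Let $\theta>2$, $\ell\ge2$ and $\nu>0$. There is $c>0$ such that, for all large $n$ and every degree-based estimator,*

$$\sup_{f\in\mathcal F_\theta,\ \|f/f_\theta-1\|_\infty\le\nu}\mathbb P_f\big(|\hat\vartheta_n-\vartheta(f)|\ge c\,n^{-1/\theta}\big)\ge c.$$

The power-law exponent of $f_\theta$ is $\tau=2+1/(\theta-1)$, so that $1/\theta=(\tau-2)/(\tau-1)$. The boundary case $\theta=2$ is the Barabási–Albert tree.

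The unfavourable function in Theorem 1 may depend on $n$. In the next theorem it does not.

**Theorem 2.** *Let $2<\theta<3$, $\ell\ge2$ and $\alpha>1/\theta$. For every sequence of degree-based estimators there is an $f\in\mathcal F_\theta$ with*

$$\limsup_{n\to\infty}\mathbb P_f\big(|\hat\vartheta_n-\vartheta(f)|>n^{-\alpha}\big)>0.$$

*In particular, for any $\theta>2$, no degree-based estimator is $\sqrt n$-consistent at every $f\in\mathcal F_\theta$.*

The first upper bound shows that the empirical estimator is minimax rate-optimal among degree-based estimators when $\theta>2$.

**Proposition 3.** *Let $a_n=n^{-1/2}$ if $\theta<2$, let $a_n=(\log n/n)^{1/2}$ if $\theta=2$, and let $a_n=n^{-1/\theta}$ if $\theta>2$. Then $\hat r_\ell(n)/\hat r_1(n)-\vartheta(f)=O_P(a_n)$, uniformly over $f\in\mathcal F_\theta$.*

These three regimes are familiar from Pólya urns (Janson, 2004). All three functions simulated by Gao et al. have $f(2)<2f(1)$, which agrees with the rate they observed.

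For the second upper bound, remove an edge, choose one of the two components, and root it at the endpoint of the removed edge. Call the result a *pendant subtree*. We use three shapes:

- $P_j$ is the path with $j$ nodes, rooted at one end.
- $Y_j$ is $P_{j-1}$ with a leaf added to the parent of its last node.
- $E_j$ is $P_{j-1}$ with a leaf added to the grandparent of its last node.

The same letters denote the numbers of pendant subtrees of these shapes. Put $Q_j=P_j+(E_{j+1}-Y_{j+1})/2$.

**Proposition 4.** *For every $\theta>1$, uniformly over $f\in\mathcal F_\theta$,*

$$\frac{Y_3Y_5-Y_4^2}{Q_3Y_5-Q_4Y_4}=\frac{f(2)}{f(1)}+O_P(n^{-1/2}).$$

## 3. Tools from Branching Processes

### 3.1 The continuous-time tree

Let every node of degree $k$ give birth at rate $f(k)$. The jump chain is the PA tree. From now on the argument of $N_k$ is continuous time.

Put $u_k=N_{>k}$, so that $Z=u_0$ is the number of nodes. For $k\ge1$ the process $u_k$ counts the births to nodes of degree $k$, as observed in Lemma 1 of Gao et al. Hence

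$$u_0=2+\sum_{k\ge1}u_k,\qquad N_1=2+\sum_{k\ge2}u_k. \tag{1}$$

The intensity of $u_k$ is $I_k(t)=f(k)N_k(t-)$, and that of $u_0$ is $I_0=S=\sum_{k\ge1}I_k$. We write $M_k$ for the compensated martingales.

Let $T$ be the birth time of node $n+1$, and let $\omega$ record the jump times of all $u_k$, $k\ge1$, before $T$. Values at $T$ are understood just before that birth. The law of $(T,\omega)$ is

$$S(T)\,1\{Z(T)=n\}\,dT\;\mathbb P_{[0,T]}(d\omega), \tag{2}$$

where $\mathbb P_{[0,T]}$ is the law of the process on the fixed interval $[0,T]$. On possible histories, its density with respect to Lebesgue measure on $T$ and the jump times is

$$S(T)\prod_{k\ge1}\Big(e^{-\int_0^TI_k\,dt}\prod_{\text{jumps }t\text{ of }u_k}I_k(t)\Big). \tag{3}$$

We use two facts about a counting process with intensity $I$ and martingale $M$. First, it is a time-changed Poisson process. So with probability $1-O(n^{-10})$,

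$$|M(t)-M(s)|\le(\log n)^2\Big(1+\int_s^tI\Big)^{1/2} \tag{4}$$

for all $s<t$ with $\int_0^tI\le n^2$.

Second, a martingale with jumps bounded by $a$ reaches $x$, while its predictable variation is at most $b^2$, with probability at most $\exp(-x^2/(2ax+2b^2))$ (van de Geer, 1995). Hence, for predictable $g$ and fixed $t$,

$$\mathbb P\Big(\Big|\int_0^tg\,dM\Big|>a\log^2n,\ \sup|g|\le a,\ \int_0^tg^2I\le a^2\Big)\le2e^{-(\log n)^2/4}. \tag{5}$$

### 3.2 A spectral gap for concave functions

Let $f\in\mathcal F_\theta$ be eventually affine, with slope $s\ge0$. Put

$$\pi_k=\prod_{j=1}^k\frac{f(j)}{\lambda+f(j)},\qquad p_k=\pi_{k-1}-\pi_k,\qquad v(k)=\sum_{l\ge k}\frac{\pi_l}{\pi_{k-1}}.$$

Then $f(k)p_k=\lambda\pi_k$, the distribution $p$ has mean 2, and $\sum_kf(k)p_k=\lambda$. Concavity gives

$$f(1)+s\le\lambda\le f(2). \tag{6}$$

For a function $h$ write $\langle h\rangle_t=\sum_kh(k)N_k(t)$. A birth to a node of degree $k$ changes $\langle h\rangle$ by

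$$Dh(k)=h(k+1)-h(k)+h(1).$$

So $\langle h\rangle$ has drift $\langle Gh\rangle$, where $Gh=f\,Dh$. For large $k_1$, the operator $G$ preserves the finite-dimensional space of functions $h=O(f)$ that are affine beyond $k_1$. On these spaces, direct computation gives $Gv=\lambda v$ and $\sum_kp_kGh(k)=\lambda\sum_kp_kh(k)$.

**Lemma 5.** *We have $1/\lambda\le v/f\le1/f(1)$. If $h=O(f)$ is eventually affine and $\sum_kp_kh(k)=0$, then*

$$\|e^{tG}h/v\|_\infty\le2e^{(\lambda-f(1))t}\|h/v\|_\infty.$$

*Proof.* For $U=v/f$, the equation $Gv=\lambda v$ reads

$$f(k+1)\big(U(k+1)-U(k)\big)=\big(\lambda-f(k+1)+f(k)\big)U(k)-1.$$

By concavity, if the right side is positive at $k$, it is positive at all later indices. This is impossible, because $U(k)=1/(\lambda-s)$ for large $k$. So $U$ is nonincreasing, from $U(1)=1/f(1)$ to $1/(\lambda-s)$.

The operator $g\mapsto v^{-1}(G-\lambda)(vg)$ generates a nonexplosive Markov chain. It moves from $k$ to $k+1$ at rate $f(k)v(k+1)/v(k)$, and from $k$ to 1 at rate $f(k)/v(k)\ge f(1)$. Two copies can therefore be coupled to meet at rate $f(1)$. Hence the oscillation of $e^{-\lambda t}e^{tG}h/v$ is at most $2e^{-f(1)t}\|h/v\|_\infty$. This function has mean zero for the weights $p_kv(k)$, so its oscillation bounds its absolute value. ∎

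The process $V=\langle v\rangle$ has drift $\lambda V$ and jumps $\lambda v/f\in[1,\theta]$. Thus $Z\le V\le\theta Z$. Start from a tree with at least $R$ nodes. Then $\log V(t)-\log V(0)-\lambda t$ is the sum of a martingale and a monotone process. The variance of the first and the expected variation of the second are at most $\theta^2\sum_{j\ge R}j^{-2}$. Consequently

$$\sup_{t\ge0}|\log V(t)-\log V(0)-\lambda t|=O_P(R^{-1/2}), \tag{7}$$

with constants that depend only on $\theta$.

## 4. Proof of the Lower Bounds

Both theorems follow from one local bound.

**Proposition 6.** *Let $f_*\in\mathcal F_\theta$ be eventually affine, with slope $s$ and Malthusian parameter $\lambda_*$, and suppose that $\gamma=s/\lambda_*>1/2$. Assume that $f_*$ is affine or that $\theta<3$. For every $\nu>0$ there is $c>0$ such that, for all large $n$ and every degree-based estimator,*

$$\sup_{f\in\mathcal F_\theta,\ \|f/f_*-1\|_\infty\le\nu}\mathbb P_f\big(|\hat\vartheta_n-\vartheta(f)|\ge c\,n^{\gamma-1}\big)\ge c_0.$$

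*Here $c_0>0$ depends only on $\theta$ and $\ell$.*

*Proof of Theorem 1.* Take $f_*=f_\theta$, for which $\lambda_*=\theta$ and $\gamma=1-1/\theta$. ∎

*Proof of Theorem 2.* Choose $s_0<\theta-1$ with $s_0/\theta>\max(1/2,1-\alpha)$. Let $\mathcal X$ consist of the $f\in\mathcal F_\theta$ with $f(1)=1$ and all increments at least $s_0$. Under pointwise convergence, $\mathcal X$ is a compact metrizable space.

For fixed $n$, the probability in the theorem is lower semicontinuous in $f$. So the set $\mathcal X_N$ on which it is at most $c_0/2$ for all $n\ge N$ is closed.

Eventually affine functions with slope strictly above $s_0$ are dense in $\mathcal X$: mix a given function with $f_\theta$, and continue the mixture affinely from a large degree. By (6), such a function $f_*$ has $\gamma>\max(1/2,1-\alpha)$. For small $\nu$, the functions in Proposition 6, rescaled to $f(1)=1$, belong to $\mathcal X$ and to any given neighbourhood of $f_*$. Hence $\mathcal X_N$ has empty interior. By Baire's theorem some $f\in\mathcal X$ lies in no $\mathcal X_N$.

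The last assertion follows because the classes increase with $\theta$. ∎

The rest of this section proves Proposition 6. We may take $\nu\le1$ and scale $f_*$ to have slope 1. Then $f_*(k)=k+\delta$ for large $k$, and $\lambda_*=1/\gamma\in(1,2)$.

Put $\beta=1/2$ if $f_*$ is affine, and $\beta=1-1/\theta$ otherwise. By (6), $\gamma\le1-1/\theta$. In both cases, therefore,

$$1/2\le\beta<1,\qquad 2\beta+\gamma<2. \tag{8}$$

Let $\varepsilon=n^{\gamma-1}$ and $L=\lceil\log^2n\rceil$. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le(\log n)^Cb$ for a constant $C$ and all large $n$. The symbol $\asymp$ hides only constants. Vector norms are maximum norms, and a dot denotes a time derivative.

The construction has a small constant $w\le1/(32\theta)$, which is fixed in Lemma 9 and depends only on $\theta$ and $\ell$. A further small constant $\eta>0$ is chosen last.

### 4.1 Two priors

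**Small degrees.** For a large constant $C_0$, put

$$f^c(k)=f_*(k)+\varepsilon\Big(C_0-\Big(\frac1k-\frac1{L+1}\Big)_+\Big),\qquad\delta_n=\delta+C_0\varepsilon.$$

From now on $\lambda$ is the Malthusian parameter of $f^c$, and $m(t)=e^{\lambda t}$. The Malthusian parameter is monotone and homogeneous in $f$, so $\lambda=\lambda_*+O(\varepsilon)$.

For a small constant $\kappa>0$, let $\mathcal Z$ be the box of vectors $z=(z_2,\dots,z_L)$ with

$$|z_k-f^c(k)|\le\kappa\varepsilon k^{-3}.$$

Let $\mathcal Z_0$ be the smaller box with $k^{-3}-k^{-5}$ in place of $k^{-3}$. It has at least half the volume of $\mathcal Z$.

Define $f_z(k)=z_k$ for $2\le k\le L$, and $f_z(k)=k+\delta_n$ for $k>L$. Choose $f_z(1)$ so that $f_z$ has Malthusian parameter $\lambda$. Explicitly, $f_z(1)=\lambda/v(2)$. Each term of $v(2)$ varies over the box by a factor $1+O(\kappa\varepsilon)$, so $f_z(1)=f^c(1)+O(\kappa\varepsilon)$.

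The second differences of $f^c$ are at most $-2\varepsilon k^{-3}$ for $2\le k\le L+1$. So $f_z$ is concave if $\kappa$ is small. If $C_0$ is large, then $f_z(2)/f_z(1)\le f_*(2)/f_*(1)$. Thus $f_z\in\mathcal F_\theta$, and by (6),

$$f_z(1)\le1,\qquad k/\theta\le f_z(k)\le\theta k. \tag{9}$$

Below, $\pi$, $v$, $V$ and $G$ refer to $f_z$.

**Large degrees.** Let $F_0(x)=x$ for $x\le1$, and

$$F_0(x)=(1-\nu/2)x+(\nu/2)(1+\log x)\qquad(x>1).$$

Let $x_0$ solve $\dot x_0=F_0(x_0)$ on the real line, with $x_0(0)=1$. Fix a smooth nonzero function $H\ge0$ supported in $[w,2w]$. Define $x_1$ and $F_1$ by

$$x_1(t+\eta H(t))=x_0(t),\qquad F_1(x_0(t))=\frac{F_0(x_0(t))}{1+\eta\dot H(t)}. \tag{10}$$

Then $\dot x_1=F_1(x_1)$ and $x_1\le x_0$, with equality outside $[w,2w]$. The function $F_1$ is an $O(\eta)$ perturbation of $F_0$ in $C^2$, on a compact set where the second derivative of $F_0$ is negative. It is therefore increasing and concave for small $\eta$.

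Let $K\asymp n^\gamma$ be the integer chosen in Lemma 8, and put $\bar K=K+\delta_n$. For $i=0,1$ define

$$f_{z,i}(k)=\begin{cases}f_z(k),&k\le K,\\ \bar K\,F_i\big((k+\delta_n)/\bar K\big),&k\ge K.\end{cases}$$

For large $n$ these functions lie in the neighbourhood in Proposition 6. Let $\mu_i$ be the law of $(z,T,\omega)$ when $z$ is uniform on $\mathcal Z$ and the tree grows according to $f_{z,i}$.

### 4.2 A single hub

In this subsection the tree grows according to $f_{z,0}$. Let $B(t)$ be the largest degree, and put $\zeta=f_z-f_{z,0}$, extended to real arguments by the formula above. Define a matrix $A$, acting on $y=(y_0,\dots,y_L)$, by $(Ay)_k=f_z(k)(y_{k-1}-y_k)$ for $k\ge1$ and

$$\begin{aligned}(Ay)_0&=(2+\delta_n)y_0-\sum_{k=1}^L\big(k+\delta_n-f_z(k)\big)(y_{k-1}-y_k)\\&=\sum_{k=1}^L(Ay)_k+y_0-\sum_{k=1}^{L-1}y_k+(L+\delta_n)y_L.\end{aligned}\tag{11}$$

We regard $\pi$ and $u$ as vectors with coordinates $0,\dots,L$. Then $A\pi=\lambda\pi$. While at most one node has degree above $K$,

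$$I_k=(Au)_k\quad(1\le k\le L),\qquad I_0=(Au)_0-2-\zeta(B). \tag{12}$$

**Lemma 7.** *Let $t_1=O(\log n)$ and $\beta\le b<1$. If $y(t)=\int_0^tAy\,ds+\tilde O(m(t)^b)$ on $[0,t_1]$, then on this interval*

$$y(t)=y_0(t_1)e^{\lambda(t-t_1)}\pi+\tilde O(m(t)^b).$$

*Proof.* Put $\Pi y=y-y_0\pi$. We first show that $\|\Pi e^{tA}\|\lesssim m(t)^\beta$ for $t\le t_1$.

If $f_*$ is affine, then $k+\delta_n-f_z(k)=O(\varepsilon)$. On $\{y_0=0\}$, the matrix $\Pi A$ is then within $\tilde O(\varepsilon)$ of the generator of a contraction semigroup for the maximum norm. Since $\Pi e^{tA}=e^{t\Pi A}\Pi$, the claim follows.

Otherwise, given $y$, choose a signed measure $N$ on $\{1,\dots,L+2\}$ with tails $y_0,\dots,y_L$ and with $\sum_j(j-2)N_j=0$. Its entries are $\tilde O(\|y\|)$. As $G$ annihilates the function $j\mapsto j-2$, differentiation shows that

$$(e^{tA}y)_k=\sum_jN_j\,(e^{tG}1_{>k})(j).$$

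Apply Lemma 5 to $h=1_{>k}-\pi_k$, and use $\lambda-f_z(1)\le\beta\lambda$, which follows from (6).

Now let $e(t)$ be the error term in the hypothesis. Then $y(t)=e(t)+\int_0^te^{(t-s)A}Ae(s)\,ds$, so $\Pi y=\tilde O(m^b)$. It follows that $y_0(t)=\lambda\int_0^ty_0+\tilde O(m(t)^b)$. Solving this scalar equation backwards from $t_1$ proves the lemma, because $b<1$. ∎

Let $\sigma_0$ be the first time that a node has degree $K$. Put $\sigma=\lceil n\sigma_0\rceil/n$ and $u_*=\sum_{k\ge K}u_k$.

**Lemma 8.** *There are $K\asymp n^\gamma$ and $c_1=c_1(\theta,w)>0$ such that, for large $n$ and all $z\in\mathcal Z$, the following event $\mathcal H$ has probability at least $c_1$:*

- *exactly one node reaches degree $K$ before $T$, and $B(T)\le10K$;*
- *$3w\le T-\sigma\le4w$;*
- *$Z(t)\asymp m(t)$ on $[0,T]$;*
- *inequality (4) holds for the counting processes $u_0,\dots,u_L$, $N_1$ and $u_*$.*

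*Proof.* Let $R$ be a large integer. With probability at least $c(R,\theta)>0$, node $R+1$ is born before time 1, and the tree is then a star centred at the first node. Condition on this, and measure time from that birth.

Let $V_0$ and $\bar v$ be the values of $v(R)+R$ and $\sum_kp_kv(k)$ for $f_*$. The values for $f_z$ differ from these by $o(1)$. Put $t_n=\lambda^{-1}\log(n\bar v/V_0)$, and let $K$ be the smallest integer with

$$\sum_{k=R}^{K-1}1/f_*(k)\ge t_n-7w/2.$$

Then $K\asymp n^\gamma$. In the rest of this proof, $C$ depends only on $\theta$.

The time at which the centre reaches degree $K$ has mean $t_n-7w/2+o(1)$ and variance at most $C/R$. For large $R$ it is thus within $w/5$ of $t_n-7w/2$ with probability close to one. In that case, comparison with a Yule process bounds its degree at time $t_n+1$ by $10K$, with probability $1-o(1)$.

Any other node, born at time $s$, reaches degree $K$ by time $t_n+1$ with probability at most

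$$e^{3\theta(t_n+1-s)}\prod_{k<K}\frac{f_z(k)}{3\theta+f_z(k)}\le CR^{-3}e^{-3\theta s}.$$

Here the factors with $k<R$ give $CR^{-3}$ by (9), and the others cancel $e^{3\theta t_n}$ up to a constant. Also $\rho_{f_{z,0}}(3\theta)\le1/2$, and the future children of the centre contribute at most $R/2$ to the expected sum of $e^{-3\theta s}$. That sum, over all other nodes and with $s=0$ for the leaves of the star, is therefore at most $3R$. So a second node reaches degree $K$ by time $t_n+1$ with probability at most $C/R^2$.

Up to $\sigma_0$ the estimate (7) applies, and it gives $V(\sigma_0)\asymp n$. After $\sigma_0$ the additional drift of $\log V$ is $O(\zeta(B)/V)=O(\varepsilon)$. Thus, with probability close to one,

$$|\log V(t)-\log V_0-\lambda t|\le w/10\qquad(t\le t_n+1).$$

In particular $Z\asymp m$.

By (4) and (12), Lemma 7 applies to $u$, in the original time scale, with $b=\max(\beta,\gamma)$. Up to $O(1)$, the process $V$ is a linear form in $u$ with coefficients $\tilde O(1)$. Hence $V/Z=\bar v+o(1)$ for $|t-t_n|\le1$. This gives $|T-t_n|\le w/5$. A value of $R$ depending only on $\theta$ and $w$ makes the total conditional failure probability less than $1/2$ for large $n$. ∎

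### 4.3 Matching the predicted degree counts

We next predict the counts of small degrees from the triple $(T,\sigma,Y)$, where $Y=u_L(T)$. Call a triple *admissible* if

$$\sigma\in n^{-1}\mathbb Z,\quad Y\in\mathbb Z,\quad1\le T\le2\log n,\quad3w\le T-\sigma\le4w,\quad n/2\le Y/\pi_L^c\le2n,$$

where $\pi^c$ belongs to $f^c$. Fix such a triple and put

$$\Delta^i(t)=\bar K\big(x_i(t-\sigma)-e^{t-\sigma}\big).$$

This is the predicted departure of the hub from affine growth. Its effect $\psi^i$ on the small degrees is defined to vanish for $t\le\sigma$ and to solve

$$\psi_0=\Delta+\sum_{k=1}^{L-1}\psi_k,\qquad\dot\psi_k=f_z(k)(\psi_{k-1}-\psi_k)\quad(1\le k<L),\qquad\psi_L=0, \tag{13}$$

with $\Delta=\Delta^i$. The predicted counts are

$$\bar u^{z,i}(t)=\frac Y{\pi_L}e^{\lambda(t-T)}\pi+\psi^i(t).$$

Since $\pi_0=\sum_{k\ge1}\pi_k$,

$$\bar u_0^{z,i}-\sum_{k=1}^{L-1}\bar u_k^{z,i}-\Delta^i\quad\text{depends on neither }z\text{ nor }i. \tag{14}$$

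Suppose that $\Delta\ge0$ in (13). Then all $\psi_k$ are nonnegative, and $\dot\psi_1=f_z(1)(\Delta+\sum_{k\ge2}\psi_k)\ge0$. Iterating $\psi_k\le f_z(k)\int\psi_{k-1}$ and using (9) gives, for $t\le T$ and $k\ge1$,

$$\psi_k(t)\le(8\theta w)^{k-1}\psi_1(t),\qquad f_z(1)\int_\sigma^t\Delta\le\psi_1(t)\le2\int_\sigma^t\Delta. \tag{15}$$

Applied to $-\Delta^i$, this gives $\psi^i_k=O(K4^{-k})$.

It also applies to $\chi=\psi^0-\psi^1$. By (10), $\int(\Delta^0-\Delta^1)=\eta\bar K\int\dot x_0H$. So at time $T$,

$$\chi_1\asymp\eta K,\qquad0\le\chi_k\le(8\theta w)^{k-1}\chi_1\quad(k\ge1),\qquad\chi_0=\sum_{k\ge1}\chi_k. \tag{16}$$

**Lemma 9.** *Let $w=w(\theta,\ell)$ and then $\eta$ be small enough. For each admissible triple there is an injective $C^1$ map $z\mapsto z'$ from $\mathcal Z_0$ to $\mathcal Z$, with Jacobian $1+o(1)$, such that*

$$\bar u^{z,0}(T)=\bar u^{z',1}(T),\qquad|\vartheta(f_z)-\vartheta(f_{z'})|\ge2c\,\varepsilon.$$

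*The constant $c>0$ and the $o(1)$ are uniform in $z$ and the triple.*

*Proof.* For $1\le k\le L$, let

$$\Phi_i(z)_k=\frac{\lambda\,\bar u^{z,i}_k(T)}{\bar u^{z,i}_{k-1}(T)-\bar u^{z,i}_k(T)}=f_z(k)+R_i(z)_k.$$

Up to the factor $\lambda$, this is the predicted value of the empirical estimator. The remainder $R_i$ would vanish if $\psi^i$ did.

The matrix of the system for $(\psi_1,\dots,\psi_{L-1})$ has nonnegative off-diagonal entries, and its column sums are bounded above. Its semigroup is therefore bounded in $\ell^1$ on $[0,4w]$. Differentiating (13) shows that $\partial\psi^i/\partial z=\tilde O(K)$.

Both $\pi_k$ and $\pi_{k-1}-\pi_k$ are bounded below by a constant times a fixed negative power of $k$. With (16) this gives

$$\|R_i\|+\|\partial R_i/\partial z\|\lesssim\varepsilon,\qquad|R_0(z)_k-R_1(z)_k|\le C\eta\varepsilon2^{-k},$$

where $C$ does not depend on $\eta$.

For $z\in\mathcal Z_0$, consider the map $y\mapsto z+R_0(z)-R_1(y)$ in the coordinates $2,\dots,L$. For small $\eta$, its $k$th coordinate differs from $z_k$ by at most

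$$C\eta\varepsilon2^{-k}+\tilde O(\varepsilon^2)\le\kappa\varepsilon k^{-5}.$$

So it is a contraction of $\mathcal Z$ into itself. Let $z'$ be its fixed point. The map $z\mapsto z'$ is injective, because $\Phi_0$ is. Its derivative is the identity plus $\tilde O(\varepsilon)$ in dimension $L-1$, so its Jacobian is $1+o(1)$.

We have $\Phi_0(z)_k=\Phi_1(z')_k$ for $2\le k\le L$, and both predictions have last coordinate $Y$ at time $T$. Their coordinates $1,\dots,L$ therefore agree at time $T$. By (14), so does coordinate 0. In particular $\Phi_0(z)_1=\Phi_1(z')_1$.

Finally, put $y_k=Y\pi_k/\pi_L$. A first-order expansion gives

$$\log\frac{f_{z'}(k)}{f_z(k)}=\log\frac{\Phi_0(z)_k}{\Phi_1(z)_k}+\tilde O(\varepsilon^2)=\frac{\chi_k}{y_k}-\frac{\chi_{k-1}-\chi_k}{y_{k-1}-y_k}+\tilde O(\varepsilon^2).$$

By (9) and (16), the main term is at least $(1/3-Cw)\chi_1/n$ for $k=1$, and at most $Cw\chi_1/n$ for $k=\ell$. Here $C=C(\theta,\ell)$. Choose $w$ with $Cw\le1/12$, and recall that $\chi_1/n\asymp\eta\varepsilon$. ∎

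Write $\bar u=\bar u^{z,0}$, $X=u-\bar u$ and $\bar B(t)=\bar Kx_0(t-\sigma)-\delta_n$.

**Lemma 10.** *On $\mathcal H$ the observed triple is admissible, and $B-\bar B=\tilde O(\sqrt K)$ on $[\sigma_0,T]$. For $0\le k\le L$ and $s,t\in[0,T]$ with $|s-t|\lesssim\varepsilon$,*

$$|X_k(t)|+|I_k(t)-\dot{\bar u}_k(t)|\lesssim m(t)^\beta,\qquad|X_k(s)-X_k(t)|\lesssim1+\sqrt{\varepsilon m(t)}. \tag{17}$$

*Proof.* The bound on $B-\bar B$ follows from (4) and Gronwall's inequality, since $F_0$ is Lipschitz.

We have $\dot\Delta^0=\Delta^0-\zeta(\bar B)$. By (11) and (13),

$$\dot\psi^0=A\psi^0-\zeta(\bar B)(1,0,\dots,0)+O(n^{-10}),$$

where the error is $f_z(L)\psi^0_{L-1}$ in absolute value. By (4) and (12), Lemma 7 applies to $u-\psi^0$ with $b=\beta$. Thus

$$u(t)=\psi^0(t)+\big(n-\psi_0^0(T)\big)e^{\lambda(t-T)}\pi+\tilde O(m(t)^\beta).$$

Coordinate $L$ at time $T$ gives $Y/\pi_L=n-\psi^0_0(T)+\tilde O(n^\beta)$. This proves admissibility and the bound on $X$. The bound on the drift then follows from (12).

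For the increments, use (4) and the bound on the drift. The drift contributes $\tilde O(\varepsilon m^\beta)$, which is $\tilde O(\sqrt{\varepsilon m})$ by (8). ∎

### 4.4 Moving the birth times

Take $z\in\mathcal Z_0$ and a history in $\mathcal H$. Write $f=f_{z,0}$, $f'=f_{z',1}$ and $\bar u'=\bar u^{z',1}$. Put $\bar N_k=\bar u_{k-1}-\bar u_k$, and define $\bar N'_k$ likewise.

For $1\le k\le L$, the functions $\bar u_k$, $\dot{\bar u}_k$ and $\bar N_k$ are positive and of order $m$, up to logarithmic factors. They agree with their primed versions up to a factor $1+\tilde O(\varepsilon)$. Define increasing bijections of $(-\infty,T]$ by

$$\varphi_k=(\bar u_k')^{-1}\circ\bar u_k\quad(1\le k\le L),\qquad\varphi_*(t)=t+\eta H(t-\sigma).$$

Lemma 9 ensures that $\varphi_k(T)=T$. Moreover $\varphi_k(t)=t+\tilde O(\varepsilon)$ and $\dot\varphi_k=1+\tilde O(\varepsilon)$, and $\varphi_L$ is the identity.

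Form $\omega'$ by moving the jumps of $u_k$ by $\varphi_k$ for $k\le L$, and by $\varphi_*$ for $k\ge K$. Leave all other jumps in place. Set

$$\Theta(z,T,\omega)=(z',T,\omega').$$

This map preserves the number of jumps of every $u_k$, and hence the whole degree sequence. It also preserves $(T,\sigma,Y)$, so it is injective by Lemma 9.

**Lemma 11.** *For small $\eta$ and large $n$ there is an event $\mathcal G\subset\mathcal H\cap\{z\in\mathcal Z_0\}$ with $\mu_0(\mathcal G)\ge c_1/4$ such that $\mu_1(\Theta(\mathcal E))\ge e^{-2}\mu_0(\mathcal E)$ for all measurable $\mathcal E\subset\mathcal G$.*

*Proof.* We compare the density (3) at the image, multiplied by the Jacobian, with the density at the original point. For fixed $T$, $\sigma$ and final counts, the map is triangular: first $z$ is changed, and then each jump time separately. The change of $z$ contributes $1+o(1)$. The ratio of the factors $S(T)$ is at least $1/2$. Degrees $L<k<K$ contribute nothing.

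Put $J_k(t)=f'(k)N_k'(\varphi_k(t)-)\dot\varphi_k(t)$, with paths extended as constants to negative times. After a substitution in the exponent of (3), degree $k\le L$ contributes

$$\Lambda_k=\int_0^T\log\frac{J_k}{I_k}\,du_k-\int_0^T(J_k-I_k)\,dt+\tilde O(\varepsilon)$$

to the logarithm of the ratio. The last term comes from the endpoint 0. Let $\Lambda_*$ be the contribution of the degrees $k\ge K$.

*Step 1: the hub.* Let $\Gamma=F_1/F_0$, which has Lipschitz constant $O(\eta)$. By (10), the ratio of the new and old intensities of the hub is

$$q(t)=\frac{\Gamma\big((B(t-)+\delta_n)/\bar K\big)}{\Gamma\big((\bar B(t)+\delta_n)/\bar K\big)}=1+O\big(\eta|B(t-)-\bar B(t)|/K\big).$$

This is predictable after $\sigma_0$ and does not involve $T$ or $Y$. With $M_*$ the martingale of $u_*$,

$$\Lambda_*=\int_{\sigma_0}^T\log q\,dM_*+\int_{\sigma_0}^T(\log q-q+1)f(B)\,dt.$$

After $\sigma_0$, the first node to reach degree $K$ evolves as a pure birth process. By Doob's and Gronwall's inequalities, its degree is within $O_P(\sqrt K)$ of $\bar B$ on $[\sigma_0,\sigma_0+1]$. Both integrals are therefore $O_P(\eta)$, uniformly in the upper limit. For small $\eta$, we have $|\Lambda_*|\le1$ on $\mathcal H$ outside an event of probability $c_1/8$.

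*Step 2: early times.* Define $t_0$ by $m(t_0)=\varepsilon^{-1/4}$. With probability $1-O(\varepsilon^{1/12})$, the first $\lceil\varepsilon^{-1/3}\rceil$ holding times of the tree all exceed $\varepsilon^{3/4}$. The time changes then preserve the order of the jumps up to time $t_0+1$, and keep them positive.

So $J_k/I_k=1+\tilde O(\varepsilon)$ at the jumps of $u_k$ before $t_0$. Each displaced jump affects $N_k$ only during a time $\tilde O(\varepsilon)$. Hence $[0,t_0]$ contributes $\tilde O(\varepsilon^{3/4})$ to $\Lambda_k$.

*Step 3: later times.* Put

$$b_n=\varepsilon^{(1-\beta)/4}+(\varepsilon n^{2\beta-1})^{1/2}.$$

By (8), $b_n$ decays as a power of $n$. On $[t_0,T]$,

$$1+\sqrt{\varepsilon m}+\varepsilon m^\beta\lesssim b_nm^{1-\beta}. \tag{18}$$

For $k<L$ we have $\dot{\bar u}_k=f(k)\bar N_k$, and likewise with primes. For $k=L$ this holds up to a factor $1+O(n^{-10})$, whose total effect below is $O(n^{-8})$ and is omitted. Put

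$$\xi_k=N_k-\bar N_k,\qquad\xi_k'=N_k'-\bar N'_k,\qquad g_k=1/(\bar N_k'\circ\varphi_k).$$

Differentiating $\bar u_k'\circ\varphi_k=\bar u_k$ gives

$$\frac{J_k-I_k}{\dot{\bar u}_k}=g_k(t)\big[\xi_k'(\varphi_k(t)-)-\xi_k(t-)\big]+\Big(g_k(t)-\frac1{\bar N_k(t)}\Big)\xi_k(t-). \tag{19}$$

The last term is $\tilde O(\varepsilon m^{\beta-1})$.

By construction, $(u_k'-\bar u_k')\circ\varphi_k=X_k$. For $k\ge2$, therefore,

$$\xi_k'\circ\varphi_k-\xi_k=X_{k-1}\circ\varphi_{k-1}^{-1}\circ\varphi_k-X_{k-1}.$$

For $k=1$, put $X_*(t)=(B-\bar B)(t\vee\sigma)-(B-\bar B)(\sigma)$. Then (1) and (14) give

$$\xi_1'\circ\varphi_1-\xi_1=(\xi_1\circ\varphi_1-\xi_1)+\sum_{j\in\{2,\dots,L-1,*\}}\big(X_j\circ\varphi_j^{-1}\circ\varphi_1-X_j\circ\varphi_1\big).$$

Thus the bracket in (19) is a signed sum of $O(L)$ increments $U(a(t)-)-U(t-)$, each with the following properties:

- $a$ is an increasing bijection of $(-\infty,T]$ with $a(t)\le t+\tilde O(\varepsilon)$. For the hub this uses $H\ge0$.
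- $U$ is a counting process minus its prediction, and has no jumps in common with $u_k$. Its intensity is $O(m)$ and its drift is $\tilde O(m^\beta)$.
- The increment is $\tilde O(b_nm^{1-\beta})$.

The last property follows from (17) and (18). For $X_*$, the increment is $\tilde O(\sqrt K)=\tilde O(\sqrt{\varepsilon n})$, and it vanishes unless $m(t)\asymp n$.

Consequently $J_k-I_k=\tilde O(b_nm^{1-\beta})$. In particular $J_k>0$ on $[t_0,T]$. With Step 2, this shows that every jump in $\omega'$ starts from an occupied degree, so $\omega'$ is a possible history.

On $\mathcal H$ we have $\int_0^Tm^{-1}(du_k+I_k\,dt)\lesssim1$. Expanding the logarithm, and using $1/I_k-1/\dot{\bar u}_k=\tilde O(m^{\beta-2})$ and $\beta\ge1/2$, we find that $[t_0,T]$ contributes

$$\int_{t_0}^T\frac{J_k-I_k}{\dot{\bar u}_k}\,dM_k+\tilde O(b_n) \tag{20}$$

to $\Lambda_k$.

*Step 4: the integral in (20).* The integrand anticipates the future in two ways. It depends on the observed triple, and $a(t)$ may exceed $t$.

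First fix $z$ and a deterministic admissible triple, and work under $\mathbb P_{[0,T]}$. Read $B$ as $K+u_*$ in the definition of $X_*$. All predictions and time changes are now deterministic. We bound the integral on the event that the estimates above hold, which is the form allowed by (5).

The last term of (19) is predictable. So are the terms $g_k(t)[U(a(t)-)-U(t-)]$ on $\{t:a(t)\le t\}$. These integrands are $\tilde O(b_nm^{-\beta})$, so their predictable variations are $\tilde O(b_n^2)$.

On $\{t:a(t)>t\}$ we exchange the order of integration, path by path. Since $U$ and $u_k$ have no common jumps,

$$\int_{t_0}^T1\{a(t)>t\}\,g_k(t)\big[U(a(t)-)-U(t-)\big]\,dM_k(t)=\int_{t_0}^TW(s)\,dU(s),$$

where

$$W(s)=\int_{(a^{-1}(s)\vee t_0,\;s)}g_k\,dM_k,$$

and $W(s)=0$ if the interval is empty. The process $W$ is predictable. Its interval of integration has length $\tilde O(\varepsilon)$, and $|g_k|+|\dot g_k|\lesssim1/m$. Integration by parts, (4) and (18) give $W=\tilde O(b_nm^{-\beta})$. So the drift of $U$ contributes $\tilde O(b_n)$, and its martingale part gives an integral with predictable variation $\tilde O(b_n^2)$.

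There are $O(L^2)$ martingale integrals in all. Apply (5) to each, with threshold $\sqrt{b_n}$. They are all $\tilde O(\sqrt{b_n})$, except on an event of probability $O(L^2e^{-(\log n)^2/4})$.

To return to the observed triple, use (2). We have $S(T)=O(n)$, the time $T$ ranges over an interval of length $O(\log n)$, and $(\sigma,Y)$ takes $\tilde O(n^2)$ values. After summing and integrating over the triple, the exceptional event still has $\mu_0$-probability $o(1)$.

Thus $\sum_{k\le L}\Lambda_k=o(1)$ and $\Lambda_*\ge-1$ on an event $\mathcal G$ of probability at least $c_1/2-c_1/8-o(1)$. On $\mathcal G$ the ratio of densities, including the Jacobian, is at least $e^{-2}$. The change of variables formula completes the proof. ∎

*Proof of Proposition 6.* Let $e_i=\mu_i(|\hat\vartheta_n-\vartheta(f_z)|\ge c\varepsilon)$, with $c$ from Lemma 9. Note that $\vartheta(f_{z,i})=\vartheta(f_z)$. Let $\mathcal E$ be the part of $\mathcal G$ on which the error is below $c\varepsilon$.

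The map $\Theta$ leaves the estimator unchanged and moves its target by at least $2c\varepsilon$. The error on $\Theta(\mathcal E)$ is therefore at least $c\varepsilon$. By Lemma 11,

$$e_1\ge e^{-2}(c_1/4-e_0).$$

Hence $\max(e_0,e_1)\ge c_0:=e^{-2}c_1/8$, which depends only on $\theta$ and $\ell$. Each $e_i$ is an average of error probabilities over functions in the required neighbourhood. ∎

## 5. Attainable Rates

In this section we scale $f$ to $f(1)=1$ and replace it by $f(\cdot\wedge n)$. This stays in $\mathcal F_\theta$, and for large $n$ it changes neither the target nor the law of the tree with $n$ nodes. Section 3.2 then applies, with $1\le\lambda\le\theta$. All bounds are uniform over $\mathcal F_\theta$.

By (7), node $n$ is born at time $t_n+O_P(1)$, where now $t_n=\lambda^{-1}\log n$. It therefore suffices to work on windows $|t-t_n|\le C_1$ with $C_1$ fixed.

### 5.1 The empirical estimator

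*Proof of Proposition 3.* Let $h$ be eventually constant, with $\sum_kp_kh(k)=0$ and $\|h/f\|_\infty+\|Dh\|_\infty=O(1)$. Then

$$\langle h\rangle_t=2e^{tG}h(1)+\sum_{k\ge1}\int_0^tDe^{(t-s)G}h(k)\,dM_k(s).$$

By Lemma 5, $De^{tG}h=(e^{tG}Gh)/f=O(e^{(\lambda-1)t})$. Also $\mathbb ES(s)\le\lambda\mathbb EV(s)=2\lambda e^{\lambda s}$. On the window, therefore,

$$\mathbb E\langle h\rangle_t^2\le Ce^{2(\lambda-1)t}+C\int_0^te^{\lambda s}e^{2(\lambda-1)(t-s)}\,ds=O(n^2a_n^2). \tag{21}$$

The last step uses $\lambda-1\le\lambda(1-1/\theta)$.

Take $h=1_{>k}-\pi_k$ with $k\le\ell$. Then (21) applies to both $h$ and $Gh$, because the increments of $f$ are at most $\theta-1$. Within the window, $\langle h\rangle$ changes by $\int\langle Gh\rangle\,dt$ and by a martingale with variance $O(n)$. Its supremum over the window is thus $O_P(na_n)$.

So in the tree with $n$ nodes, $N_{>k}/n=\pi_k+O_P(a_n)$ for $k\le\ell$. The numbers $p_k$ and $\pi_k$, $k\le\ell$, are bounded away from zero, and $\pi_k/p_k=f(k)/\lambda$. The result follows. ∎

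### 5.2 The pendant subtree estimator

*Proof of Proposition 4.* For a rooted shape $H$, let $W_H$ be the sum over its nodes of $f(1+\text{number of children})$. A pendant copy of $H$ changes shape at rate $W_H$. Once the tree has more than five nodes, the shapes we need arise only as follows:

- $P_j$ arises from $P_{j-1}$ at rate $f(1)$.
- $Y_j$ arises from $P_{j-1}$ at rate $f(2)$.
- $E_j$ arises from $P_{j-1}$ at rate $f(2)$, and from $Y_{j-1}$ at rate $2f(1)$.

Put $d=f(1)-f(2)+f(3)$. For $j=3,4$,

$$W_{E_{j+1}}=W_{Y_{j+1}}=W_{P_j}+d=W_{Y_j}+f(2).$$

Substitution shows that

$$U_j=f(2)Q_j-f(1)Y_j-d\,Y_{j+1}$$

has drift $-W_{Y_{j+1}}U_j$. Its jumps are bounded, so up to the birth of node $n$ its martingale part is uniformly $O_P(\sqrt n)$. Solving the linear equation gives $U_j=O_P(\sqrt n)$. Eliminating $d$,

$$f(2)(Q_3Y_5-Q_4Y_4)-f(1)(Y_3Y_5-Y_4^2)=Y_5U_3-Y_4U_4=O_P(n^{3/2}). \tag{22}$$

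It remains to show that $|Y_3Y_5-Y_4^2|$ is of order $n^2$. Let $r(H',H)$ denote the rates listed above. Define

$$c_{P_1}=p_1,\qquad c_H=\frac{\sum_{H'}r(H',H)c_{H'}}{\lambda+W_H}.$$

Let $D_H$ be the count of $H$ minus $c_HZ$. For $H\ne P_1$ its drift is

$$\sum_{H'}r(H',H)D_{H'}-W_HD_H-c_H\langle f-\lambda\rangle.$$

We claim that $\sup|D_H|=o_P(n)$ on every fixed window. For $P_1$ this was shown in Section 5.1. For larger shapes, use induction and solve the equation from time $t_n-C_2$. The initial value is $O_P(ne^{-C_2})$. The other terms are $o_P(n)$, by the induction hypothesis and by (21) with $h=f-\lambda$. Letting $C_2\to\infty$ proves the claim.

Finally, put $a=\lambda+W_{P_3}$ and $b=\lambda+W_{Y_4}$. Then

$$\frac{c_{Y_3}c_{Y_5}}{c_{Y_4}^2}=\frac{ab^2}{(a+f(2))(b^2-f(2)^2)}<1,$$

because $b\ge a>2f(2)$ implies $b^2>f(2)(a+f(2))$. The gap is uniform, as $(\lambda,f(2),f(3))$ ranges over a compact set. Dividing in (22) completes the proof. ∎

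### 5.3 Discussion and open problems

For concave attachment functions with $\theta>2$, the uniform rate of the empirical estimator cannot be improved by any other use of the degrees. For $f(2)/f(1)$, it can be improved to the parametric rate by using subtrees with at most five nodes. Several questions remain.

**The boundary case.** At $\theta=2$, the rate in Proposition 3 contains a factor $\sqrt{\log n}$. We do not know whether this factor is needed.

**Fixed attachment functions.** For $\theta\ge3$, Theorem 2 excludes pointwise rates $n^{-\alpha}$ only for $\alpha>1/3$. The restriction comes from (8), and we expect $1/\theta$ to be the correct exponent. The functions produced by Theorem 2 grow linearly, so the theorem says nothing about a fixed $f$ with $f(k)=o(k)$.

**Without concavity.** For functions that are only nondecreasing and at most linear, Lemma 5 is not available. It would be interesting to know over which such classes a degree-based estimator can be uniformly consistent at all.
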